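\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\rnp}{\rho^2_{NP}}

\begin{document}

\title{How Much Variance Can a Cox Model Explain?\\ Sharp Bounds for Risk Scores with a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportion of the variance of an event time that is explained by a Cox model depends strongly on the baseline hazard. This paper finds its supremum over all baseline hazards and all risk scores with Poincar\'e constant at most $K$. The supremum is $K/(1+K)$ for $K\le 1$ and $\Gamma(1+K^{-1/2})^2/\Gamma(1+2K^{-1/2})$ for $K\ge 1$. It is attained if and only if $K<1$. When the data follow such a model, this limits the population $R^2$ of Li and Wang for every prediction function and on every time scale. For log-concave risk scores, we obtain the exact range of the explained variance given the concordance index, provided that the index is at least $2-2\log 2\approx 0.614$. Corresponding results hold for the Schemper--Henderson measure and the variance of the score. If the relative risk has a log-concave density, the explained proportion is always below $\pi/4$, and this constant is best possible.
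\end{abstract}

\section{Introduction}

In this paper we ask how accurately an event time can be predicted when it follows a proportional hazards model. An answer tells the analyst how far a prediction accuracy measure could be raised by a better prediction function or another time scale, and what a rank-based measure implies about squared prediction error.

Let $Y$ be an event time and $X$ a vector of covariates. Li and Wang (2016) summarize a prediction function $m(X)$ by two statistics, $R^2$ and $L^2$, with population values $\rho_m^2$ and $\lambda_m^2$. The first is the proportion of $\var(Y)$ explained by $m(X)$ after the best linear correction. The second is the ratio of the mean squared prediction errors after and before that correction. By their Theorem 2.1(d), the maximum of $\rho_m^2$ over $m$ is
\begin{equation}\label{np}
\rnp=\frac{\var\{E(Y|X)\}}{\var(Y)}.
\end{equation}
Their Table 1 shows by simulation that, in a Cox (1972) model with a binary covariate, a change of baseline hazard alone can move $\rnp$ from 0.09 to 0.97. Meanwhile the measures $R^2_{SH}$ of Schemper and Henderson (2000) and $R^2_{SPH}$ of Stare, Pohar Perme and Henderson (2011) stay at about 0.5. This raises the question of how large $\rnp$ can be made by the choice of baseline hazard.

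Earlier work in survival analysis has evaluated (\ref{np}) in particular models. Rava and Xu (2020), following O'Quigley and Xu, note that for a fixed baseline it may stay below one as the regression effect grows, and they compute such limits for additive hazards. Kent and O'Quigley (1988) proposed a measure that does not involve the baseline, with the approximation $\sigma^2/(1+\sigma^2)$, where $\sigma^2$ is the variance of the risk score. Maximizing (\ref{np}) over transformations of $Y$ gives the square of the maximal correlation of R\'enyi (1959). The closest result on that quantity known to us concerns Gaussian noise. If $W$ has Poincar\'e constant $K$ and $N$ is an independent standard normal variable, the squared maximal correlation of $W$ and $W+N$ is at most $K/(1+K)$ (Klartag and Ordentlich, 2024, Theorem 1.1; see also Chen et al., 2022). That proof uses the heat flow. The noise in a Cox model has an extreme value distribution, for which we know of no earlier sharp bound.

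Our first goal is to find the sharp bound. The Cram\'er--Rao and Poincar\'e inequalities together give $K/(1+K)$ for the Cox model as well. We show that this elementary bound is best possible exactly when $K\le1$. For $K>1$ the correct bound is the strictly smaller quantity
$$
\frac{\Gamma(1+K^{-1/2})^2}{\Gamma(1+2K^{-1/2})}.
$$
This inequality is the main result. It requires no regularity of the risk score beyond the Poincar\'e inequality, and it remains sharp even if the baseline hazard is known throughout a finite follow-up period. We prove it for the time to the $k$th event in a proportional intensity model, which needs no additional work.

Our second goal is to turn the comparison in Table 1 of Li and Wang into an exact statement. Without a restriction on the risk score, $\rnp$ can be near one while $R^2_{SH}$ and $R^2_{SPH}$ are near zero. For log-concave scores, either measure bounds $\rnp$ from above, and we find the exact set of possible values once the measure reaches a small explicit threshold. For example, a log-concave score with concordance index $\log2\approx0.693$ is compatible with every value of $\rnp$ in $(0,\pi/4)$ and with no other value.

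Section 2 gives the bound and its extremal models. Section 3 treats log-concave distributions, Section 4 contains examples, and Section 5 states what remains open. All lemmas and theorems are proved in the Appendix.

\section{A Sharp Bound over All Baseline Hazards}

\subsection{The Model and the Poincar\'e Constant}

Let $\eta=\eta(X)$ be a real-valued risk score, such as $\beta^TX$. A cumulative baseline hazard is a continuous nondecreasing function $H_0$ on an interval $[0,t^*)$, $t^*\le\infty$, with $H_0(0)=0$ and $H_0(t)\to\infty$ as $t\to t^*$. Its inverse $H_0^{-1}(u)=\inf\{t:H_0(t)\ge u\}$ is strictly increasing. We assume that
\begin{equation}\label{model}
Y=H_0^{-1}(\xi e^{-\eta}),\qquad \xi\sim\mbox{Gamma}(k,1)\ \mbox{independent of } X,
\end{equation}
where $k>0$ is the shape parameter. The Cox model is the case $k=1$. For an integer $k$, $Y$ is the time of the $k$th event of a Poisson process with cumulative intensity $e^\eta H_0(t)$. Write
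$$
W=-\eta,\qquad V=\log H_0(Y)=W+\log\xi .
$$
For a function $G$ of $Y$ with finite positive variance, let $\rnp(G)=\var\{E(G|X)\}/\var(G)$. We write $\rnp$ for $\rnp(Y)$, and statements about it refer to models with $\var(Y)<\infty$.

\begin{definition}
The Poincar\'e constant $C_P(\eta)$ is the smallest $K\in[0,\infty]$ such that
\begin{equation}\label{poincare}
\var\{f(\eta)\}\le K\,E\{f'(\eta)^2\}
\end{equation}
for every continuously differentiable $f$ with $E\{f(\eta)^2\}<\infty$. It is infinite if no finite $K$ has this property.
\end{definition}

Clearly $C_P(W)=C_P(\eta)$. It is classical that $C_P=\sigma^2$ for a normal variable with variance $\sigma^2$, and that $C_P=\ell^2/\pi^2$ for a uniform variable on an interval of length $\ell$. We need three further cases.

\begin{lem}\label{constants}
\begin{enumerate}
\item[(a)] If $\eta$ has a log-concave density and variance $\sigma^2$, then $C_P(\eta)\le4\sigma^2$.
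\item[(b)] If $e^\eta$ has a log-concave density, then $C_P(\eta)\le4$.
\item[(c)] If $e^\eta$ has a gamma distribution with shape $a>2$, then $C_P(\eta)\le1/(a-1)$.
\end{enumerate}
\end{lem}

We claim no novelty for this lemma; see Bobkov (1999) and Cattiaux and Guillin (2020) for bounds of type (a). A proof by the method of Chen and Wang (1997) is included because the exact constants matter below.

\subsection{The Upper Bound}

The bound comes from a decomposition of a covariance into two terms, one of which is controlled by (\ref{poincare}). The weight $r$ given to that term may depend on the noise $\xi$.

\begin{lem}\label{decomp}
Assume (\ref{model}) and $C_P(\eta)\le K<\infty$. Let $r$ be continuously differentiable on $(0,\infty)$, with $r(x)$ and $xr'(x)/(1+x)$ bounded. Put
$$
A(x)=1-r(x),\qquad B(x)=(x-k)r(x)-xr'(x).
$$
Let $\varphi(W)$ have mean zero and variance one. There is a function $j$ with $E\{j(W)^2\}\le K$ such that $Q=A(\xi)\varphi(W)+B(\xi)j(W)$ has the following properties.
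\begin{enumerate}
\item[(a)] (Covariance Decomposition) For every square integrable $g(V)$,
\begin{equation}\label{cov}
E\{g(V)\varphi(W)\}=E\{g(V)Q\}.
\end{equation}
\item[(b)] (Second Moment) $E\{A(\xi)B(\xi)\}=-E\{\xi r(\xi)r'(\xi)\}$. If $r$ is nonnegative and nonincreasing, then
\begin{equation}\label{second}
E(Q^2)\le E\big[\{A(\xi)+\sqrt K B(\xi)\}^2\big].
\end{equation}
\end{enumerate}
\end{lem}

The function $j$ is obtained in the way Courtade, Fathi and Pananjady (2019) obtain Stein kernels. Adding a term with zero conditional mean before applying the Cauchy--Schwarz inequality is in the spirit of the variational formula of Ball, Barthe and Naor (2003). Constant weights give only the elementary bound. For $K>1$ we use instead the solution of a gamma Stein equation (Luk, 1994).

\begin{lem}\label{weight}
Let $0<b<1$ and $\theta=\Gamma(k+b)/\Gamma(k+2b)$. There is a function $r$ satisfying the conditions of Lemma \ref{decomp}, with $r>0$ and $r'<0$, such that
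\begin{equation}\label{target}
A(x)+b^{-1}B(x)=\theta x^b,\qquad x>0.
\end{equation}
\end{lem}

These lemmas lead to the following function.

\begin{definition}
For $K>0$, define
\begin{equation}\label{Psi}
\Psi_k(K)=\begin{cases}
\dfrac{kK}{1+kK}, & K\le1,\\[3mm]
\dfrac{\Gamma(k+K^{-1/2})^2}{\Gamma(k)\,\Gamma(k+2K^{-1/2})}, & K\ge1.
\end{cases}
\end{equation}
\end{definition}

The two expressions agree at $K=1$. Since the digamma function is strictly increasing, so is $\Psi_k$.

\begin{theo}\label{upper}
Assume (\ref{model}) and $C_P(\eta)\le K$, where $0<K<\infty$. Let $G$ be any function of $Y$ with finite positive variance.
\begin{enumerate}
\item[(a)] (Upper Bound) For every baseline hazard, $\rnp(G)\le\Psi_k(K)$.
\item[(b)] (Equality) If $K\ge1$, the inequality is strict. If $K<1$, equality holds if and only if $e^\eta$ has a gamma distribution with shape $1+1/K$ and $G$ is almost surely an affine function of $H_0(Y)$.
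\end{enumerate}
\end{theo}

\begin{remark}
(A Lower Bound on Prediction Error).
{\rm Every prediction function satisfies $\rho_m^2\le\rnp$. Therefore
$$
E\{Y-m(X)\}^2=\frac{1-\rho_m^2}{\lambda_m^2}\var(Y)\ge\frac{1-\Psi_k(K)}{\lambda_m^2}\var(Y).
$$
Model (\ref{model}) is assumed for the data only, and $m$ may come from any working model. The same bound applies when $Y$ is replaced by $\log Y$, $\min(Y,\tau)$ or $I(Y>\tau)$, whenever the variance is finite and positive.}
\end{remark}

\begin{remark}
(Comparison with the Elementary Bound).
{\rm Let $f(W)=E(G|W)$. The Cram\'er--Rao inequality gives $f'(W)^2\le k\var(G|W)$, and (\ref{poincare}) then gives $\rnp(G)\le kK/(1+kK)$ for every $K$. For $K>1$, (\ref{Psi}) is strictly smaller. Indeed, with $b=K^{-1/2}$ we have $\Psi_k(K)=(E\xi^b)^2/E\xi^{2b}$, while
$$
\var(\xi^b)>\cov(\xi^b,\xi)^2/k=b^2(E\xi^b)^2/k.
$$
For the Cox model, $1-\Psi_1(K)\sim\pi^2/(6K)$ as $K\to\infty$, whereas the elementary bound gives $1/K$.}
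\end{remark}

\subsection{Extremal Models}

The next theorem shows that $\Psi_k(K)$ cannot be lowered for any $K$ or $k$.

\begin{theo}\label{sharp}
In each of the following cases of model (\ref{model}), $C_P(\eta)=K$.
\begin{enumerate}
\item[(a)] (Gamma Relative Risk) Let $K<1$, let $e^\eta$ be gamma with shape $1+1/K$, and let $H_0(t)=t$. Then $\rnp=\Psi_k(K)$.
\item[(b)] (Exponential Score) Let $K\ge1$, let $-\eta$ be exponential with mean $\sqrt K/2$, and let $H_0(t)=t^\nu$ with $\nu>\sqrt K$. Then $\rnp\to\Psi_k(K)$ as $\nu\downarrow\sqrt K$.
\item[(c)] (Finite Follow-Up) The limit in (b) is unchanged if $H_0$ is any fixed, finite cumulative baseline hazard on $[0,\tau]$ and $H_0(t)=H_0(\tau)+(t-\tau)^\nu$ for $t>\tau$.
\end{enumerate}
\end{theo}

Part (a) is a conjugate pair of the kind studied by Diaconis, Khare and Saloff-Coste (2008). If all subjects are independently censored by time $\tau$, the models in (c) generate the same observed data for every $\nu$. For this score, therefore, no amount of such data can justify an upper bound on $\rnp$ below $\Psi_k(K)$ without an assumption on the later baseline hazard.

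\section{Exact Ranges under Log-Concavity}

In this section $k=1$. Let $\eta'$ be an independent copy of $\eta$, and put $D=|\eta-\eta'|$. We first express the two rank-based measures, for the true model and without censoring, in terms of $D$.

Given the scores of two subjects, the one with the higher score fails first with probability $1/(1+e^{-D})$. The mean of this probability is the concordance index $c$ (Harrell et al., 1982). We use the uncensored population form of $R^2_{SPH}$, namely
\begin{equation}\label{sph}
R^2_{SPH}=2c-1=E\{\tanh(D/2)\}.
\end{equation}
Next, let $S(t|X)$ and $S=1-F$ be the conditional and marginal survival functions of $Y$. The Schemper--Henderson measure over the whole time axis is
\begin{equation}\label{sh}
R^2_{SH}=1-\frac{\int E[S(t|X)\{1-S(t|X)\}]\,dF(t)}{\int S(t)\{1-S(t)\}\,dF(t)}
=E\left(1-\frac{9}{5+4\cosh D}\right).
\end{equation}
To obtain the last expression, note that the denominator is $1/6$, that $\int S\,dF=1/2$, and that $\int E\{S(t|X)^2\}dF(t)=E\{1/(1+2e^{\eta-\eta'})\}$; then symmetrize in $\eta$ and $\eta'$. For a balanced binary score with values 0 and 2, (\ref{sph}) and (\ref{sh}) give 0.381 and 0.276, in agreement with the simulations in Table 1 of Li and Wang.

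\begin{definition}
A continuously differentiable function $\psi$ on $[0,\infty)$ is admissible if $\psi(0)=0$ and $\psi'(x)/x$ is positive and nonincreasing for $x>0$. For $s>0$, put
$$
\Phi_\psi(s)=\int_0^\infty\psi(sx)e^{-x}\,dx.
$$
\end{definition}

The function $\Phi_\psi$ increases strictly and continuously from 0 to $\psi(\infty)$. It equals $E\{\psi(D)\}$ when $-\eta$ is exponential with mean $s$, because $D$ then has that same exponential distribution.

\begin{lem}\label{compare}
\begin{enumerate}
\item[(a)] The functions $x^2/2$, $\tanh(x/2)$ and $1-9/(5+4\cosh x)$ are admissible. For them, $E\{\psi(D)\}$ equals $\var(\eta)$, $R^2_{SPH}$ and $R^2_{SH}$, respectively.
\item[(b)] If $\psi$ is admissible and $\eta$ has a log-concave density with variance $\sigma^2$, then $E\{\psi(D)\}\ge\Phi_\psi(\sigma)$.
\end{enumerate}
\end{lem}

\begin{theo}\label{range}
Fix an admissible $\psi$ and $s>0$. Let ${\cal R}$ be the set of values of $\rnp$ over all Cox models whose score has a log-concave density and satisfies $E\{\psi(D)\}=\Phi_\psi(s)$.
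\begin{enumerate}
\item[(a)] (Exact Range) If $s\ge1/2$, then
$$
{\cal R}=\left(0,\ \frac{\Gamma\{1+1/(2s)\}^2}{\Gamma(1+1/s)}\right).
$$
Every value in this interval occurs with $-\eta$ exponential with mean $s$.
\item[(b)] (Weak Effects) If $s<1/2$, then
$$
\frac{s^2}{s^2+(1-s)^2}\le\sup{\cal R}\le\frac{4s^2}{1+4s^2}.
$$
\end{enumerate}
\end{theo}

When the variance of the score is fixed, $s$ is its standard deviation. When the concordance index is fixed, $s$ solves
$$
c=\frac1s\int_0^1\frac{x^{1/s-1}}{1+x}\,dx,
$$
so that $s\ge1/2$ means $c\ge2-2\log2$. Table \ref{tab} gives three cases, rounded from the formulas.

\begin{table}[ht]
\centering
\caption{Supremum of $\rnp$ over Cox models with a log-concave score, when any one of the first four quantities is fixed.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\hline\hline
SD of $\eta$ & $c$ & $R^2_{SPH}$ & $R^2_{SH}$ & $\sup\rnp$\\
\hline
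0.5 & 0.614 & 0.227 & 0.083 & 0.500\\
1 & 0.693 & 0.386 & 0.215 & 0.785\\
2 & 0.785 & 0.571 & 0.415 & 0.927\\
\hline
\end{tabular}
\end{table}

If log-concavity holds for the relative risk rather than for its logarithm, no measure of effect size is needed.

\begin{theo}\label{quarter}
Over all Cox models in which $e^\eta$ has a log-concave density, the set of values of $\rnp$ is exactly $(0,\pi/4)$.
\end{theo}

\begin{remark}
(Linear Relative Risk).
{\rm Suppose that the hazard is $h_0(t)(1+\beta^TX)$, with $1+\beta^TX>0$, and that $X$ has a log-concave density. Linear images preserve log-concavity. Hence more than 21\% of the variance of $Y$ is unexplained, whatever the coefficients, the number of covariates and the baseline hazard.}
\end{remark}

\section{Examples}

All three examples have $k=1$.

\begin{ex}
{\rm (Normal Scores). If $\eta$ is normal with variance $\sigma^2$, then $\rnp\le\Psi_1(\sigma^2)\le\sigma^2/(1+\sigma^2)$. The approximate Kent--O'Quigley measure is thus an upper bound for the population $R^2$ of Li and Wang under every baseline hazard. For comparison, $H_0(t)=t^\nu$ gives
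$$
\rnp=\frac{e^{\sigma^2/\nu^2}-1}{e^{\sigma^2/\nu^2}\,\Gamma(1+2/\nu)/\Gamma(1+1/\nu)^2-1}.
$$
For $(\sigma,\nu)=(0.5,4/3)$, $(1,2)$ and $(2,5)$, these values are 0.186, 0.447 and 0.738. The corresponding upper bounds are 0.200, 0.500 and 0.785.}
\end{ex}

\begin{ex}
{\rm (A Uniform Covariate). The second simulation of Li and Wang has $\eta=-X/0.15$ with $X\sim U(0,1)$, and they report $\rho^2\approx0.70$. Here $C_P(\eta)=(0.15\pi)^{-2}$. By Theorem \ref{upper}, no change of baseline hazard or prediction function can raise this value above 0.803.}
\end{ex}

\begin{ex}\label{rare}
{\rm (A Rare High-Risk Group). Let $e^\eta=\epsilon^{-3}$ with probability $\epsilon$ and $e^\eta=1$ otherwise, and let $H_0(t)=-\epsilon^2\log(1-t)$ on $[0,1)$. The conditional means of $1-Y$ in the two groups are $1/(1+\epsilon)$ and $\epsilon^2/(1+\epsilon^2)$. As $\epsilon\to0$, it follows that $\var\{E(Y|X)\}\sim\epsilon$, while $\var(Y)\le E(1-Y)\le\epsilon+\epsilon^2$. Thus $\rnp\to1$. However, $\var(\eta)\le9\epsilon\log^2\epsilon\to0$, and both $R^2_{SPH}$ and $R^2_{SH}$ are at most $P(D>0)\le2\epsilon$. Some restriction on the score is therefore necessary in Theorem \ref{range}. Polyanskiy and Wu (2016) describe a similar failure of moment constraints for Gaussian noise.}
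\end{ex}

\section{Discussion}

We have found the largest proportion of variance that a Cox model can explain when its risk score has a given Poincar\'e constant. The extremal model changes at $K=1$. Below this value the bound is attained by a gamma relative risk and a constant baseline hazard. From this value on it is approached by Weibull baselines and is never attained. For log-concave scores with $s\ge1/2$, each of the two rank-based measures considered by Li and Wang determines a sharp upper limit for $\rnp$ and no positive lower limit.

The results concern population quantities under a true proportional hazards or proportional intensity model. They give no bound for a nonconstant score with finitely many values, whose Poincar\'e constant is infinite. We have also not determined the supremum in Theorem \ref{range}(b). Its two bounds meet as $s\uparrow1/2$, but their ratio tends to four as $s\downarrow0$.

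\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. {\it Duke Math. J.} 119, 41--63.
\item Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. {\it Ann. Probab.} 27, 1903--1921.
\item Cattiaux, P. and Guillin, A. (2020). On the Poincar\'e constant of log-concave measures. In {\it Geometric Aspects of Functional Analysis}. Springer.
\item Chen, M.-F. and Wang, F.-Y. (1997). Estimation of spectral gap for elliptic operators. {\it Trans. Amer. Math. Soc.} 349, 1239--1267.
\item Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. {\it Conference on Learning Theory}.
\item Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 777--790.
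\item Cox, D. R. (1972). Regression models and life-tables. {\it J. Roy. Statist. Soc. B} 34, 187--220.
\item Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. {\it Statist. Sci.} 23, 151--178.
\item Harrell, F. E., Califf, R. M., Pryor, D. B., Lee, K. L. and Rosati, R. A. (1982). Evaluating the yield of medical tests. {\it JAMA} 247, 2543--2546.
\item Kent, J. T. and O'Quigley, J. (1988). Measures of dependence for censored survival data. {\it Biometrika} 75, 525--534.
\item Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
\item Li, G. and Wang, X. (2016). Prediction accuracy measures for a nonlinear model and for right-censored time-to-event data. arXiv:1611.03063.
\item Luk, H. M. (1994). {\it Stein's Method for the Gamma Distribution and Related Statistical Applications}. Ph.D. thesis, University of Southern California.
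\item Polyanskiy, Y. and Wu, Y. (2016). Dissipation of information in channels with input constraints. {\it IEEE Trans. Inform. Theory} 62, 35--55.
\item Rava, D. and Xu, R. (2020). Explained variation under the additive hazards model. arXiv:2003.09460.
\item R\'enyi, A. (1959). On measures of dependence. {\it Acta Math. Acad. Sci. Hungar.} 10, 441--451.
\item Schemper, M. and Henderson, R. (2000). Predictive accuracy and explained variation in Cox regression. {\it Biometrics} 56, 249--255.
\item Stare, J., Pohar Perme, M. and Henderson, R. (2011). A measure of explained variation for event history data. {\it Biometrics} 67, 750--759.
\end{list}

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

\noindent PROOF OF LEMMA \ref{constants}. Let $T$ have a density $p$ that is positive and continuous on an open interval and zero elsewhere. Suppose that $f_0$ is continuously differentiable on this interval, with $f_0'>0$, $E\{f_0(T)\}=0$, and
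\begin{equation}\label{criterion}
\int_w^\infty f_0(y)p(y)\,dy\le Kf_0'(w)p(w).
\end{equation}
Then $C_P(T)\le K$. Indeed, the Cauchy--Schwarz inequality and Tonelli's theorem give
\begin{align*}
\var\{f(T)\}&=\iint_{x<y}\{f(y)-f(x)\}^2p(x)p(y)\,dx\,dy\\
&\le\iint_{x<y}\{f_0(y)-f_0(x)\}\left\{\int_x^y\frac{f'(w)^2}{f_0'(w)}\,dw\right\}p(x)p(y)\,dx\,dy\\
&=\int\frac{f'(w)^2}{f_0'(w)}\int_w^\infty f_0(y)p(y)\,dy\,dw\ \le\ K\,E\{f'(T)^2\}.
\end{align*}
Write $u=P(T\le w)$ and take $f_0=(2u-1)/\sqrt{u(1-u)}$. The left side of (\ref{criterion}) is then $2\sqrt{u(1-u)}$, and $f_0'=\frac12\{u(1-u)\}^{-3/2}p$. Hence, for any $s>0$,
\begin{equation}\label{logistic}
p(w)\ge u(1-u)/s\ \mbox{ for all } w\quad\Longrightarrow\quad C_P(T)\le4s^2.
\end{equation}
For a log-concave density, let $I(u)$ denote its value at the $u$th quantile. This function is positive and concave on $(0,1)$, because $I'(u)$ is the derivative of the log density at that quantile.

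(a) Let $I$ correspond to $\eta$. Suppose that $I(u)\le\ell(u)=\alpha_0(1-u)+\alpha_1u$ on $(0,1)$, with $\alpha_0,\alpha_1$ positive and unequal. The quantile function of $\eta$ has derivative $1/I\ge1/\ell$. Its increments therefore dominate those of $\log\ell(u)/(\alpha_1-\alpha_0)$. With $U$ uniform on $(0,1)$, the pairwise formula for a variance and direct integration give
$$
\sigma^2\ge\frac{\var\{\log\ell(U)\}}{(\alpha_1-\alpha_0)^2}
=\frac1{(\alpha_1-\alpha_0)^2}\left\{1-\frac{\alpha_0\alpha_1\log^2(\alpha_1/\alpha_0)}{(\alpha_1-\alpha_0)^2}\right\}.
$$
Put $\alpha_1/\alpha_0=e^{4t}$. The expression in braces is
$$
1-\left(\frac{t}{\sinh t\cosh t}\right)^2\ge\tanh^2t=\left(\frac{\sqrt{\alpha_1}-\sqrt{\alpha_0}}{\sqrt{\alpha_1}+\sqrt{\alpha_0}}\right)^2.
$$
Thus $(\sqrt{\alpha_0}+\sqrt{\alpha_1})^2\ge1/\sigma$. By slightly increasing the coefficients and taking a limit, this holds for every affine majorant of $I$. For a supporting line at $u$, we obtain
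$$
\frac{I(u)}{u(1-u)}=\frac{\alpha_0}u+\frac{\alpha_1}{1-u}\ge(\sqrt{\alpha_0}+\sqrt{\alpha_1})^2\ge\frac1\sigma .
$$
Now apply (\ref{logistic}).

(b) Let $I$ correspond to $e^\eta$, and let $z$ be the $u$th quantile of $e^\eta$. Concavity and positivity give $I(v)\le I(u)(1-v)/(1-u)\le I(u)/(1-u)$ for $v<u$. Since $e^\eta>0$,
$$
z\ge\int_0^u\frac{dv}{I(v)}\ge\frac{u(1-u)}{I(u)}.
$$
The density of $\eta$ at $\log z$ is $zI(u)$, so (\ref{logistic}) applies with $s=1$.

(c) A shift of $\eta$ does not change $C_P$. We may thus assume that $W$ has density $p(w)=\exp(-aw-e^{-w})/\Gamma(a)$. The function $f_0(w)=e^w-1/(a-1)$ has mean zero and satisfies $(e^wp)'=-(a-1)f_0p$. Integration gives equality in (\ref{criterion}) with $K=1/(a-1)$. $\quad\Box$

\bigskip
\noindent PROOF OF LEMMA \ref{decomp}. Let ${\cal U}$ be the space of bounded continuously differentiable functions with bounded derivative. By (\ref{poincare}),
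$$
|E\{u(W)\varphi(W)\}|\le[K\,E\{u'(W)^2\}]^{1/2},\qquad u\in{\cal U}.
$$
Thus $u'(W)\mapsto E\{u(W)\varphi(W)\}$ is a well-defined linear functional, of norm at most $\sqrt K$, on a subspace of the square integrable functions of $W$. The Riesz representation theorem gives a function $j$ with $E\{j(W)^2\}\le K$ and
\begin{equation}\label{riesz}
E\{u(W)\varphi(W)\}=E\{u'(W)j(W)\},\qquad u\in{\cal U}.
\end{equation}

(a) The density of $\log\xi$ is $\kappa(z)=\exp(kz-e^z)/\Gamma(k)$. Put $h(z)=r(e^z)\kappa(z)$. Then
$$
h'(z)=-B(e^z)\kappa(z).
$$
Since $A(x)$ and $B(x)/(1+x)$ are bounded, $h$ and $h'$ are integrable. For the same reason, and because $\xi$ and $W$ are independent, $E(Q^2)<\infty$. For bounded measurable $g$, define
$$
u(w)=E\{g(w+\log\xi)r(\xi)\}=\int g(v)h(v-w)\,dv.
$$
This convolution belongs to ${\cal U}$, and
$$
u'(w)=-\int g(v)h'(v-w)\,dv=E\{g(w+\log\xi)B(\xi)\}.
$$
By independence, (\ref{riesz}) now reads
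$$
E\{g(V)r(\xi)\varphi(W)\}=E\{g(V)B(\xi)j(W)\}.
$$
Adding $E\{g(V)A(\xi)\varphi(W)\}$ to both sides proves (\ref{cov}) for bounded $g$. Truncation extends it to square integrable $g(V)$.

(b) Since $A$ is bounded and $h$ vanishes at $\pm\infty$, integration by parts gives
$$
E\{A(\xi)B(\xi)\}=-\int A(e^z)h'(z)\,dz=\int e^zA'(e^z)h(z)\,dz=-E\{\xi r(\xi)r'(\xi)\}.
$$
This is nonnegative when $r\ge0$ and $r'\le0$. By independence,
\begin{equation}\label{expand}
E(Q^2)=E\{A(\xi)^2\}+2E\{A(\xi)B(\xi)\}E\{\varphi(W)j(W)\}+E\{B(\xi)^2\}E\{j(W)^2\}.
\end{equation}
The bounds $E\{\varphi(W)j(W)\}\le\sqrt K$ and $E\{j(W)^2\}\le K$ yield (\ref{second}). $\quad\Box$

\bigskip
\noindent PROOF OF LEMMA \ref{weight}. With $a=k+b$, equation (\ref{target}) is equivalent to
\begin{equation}\label{stein}
xr'(x)+(a-x)r(x)=b(1-\theta x^b).
\end{equation}
One solution is
\begin{equation}\label{solution}
r(x)=b\theta\,x^{-a}e^x\int_0^xs^{a-1}e^{-s}(\theta^{-1}-s^b)\,ds,
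\end{equation}
and it satisfies $r(0+)=b/a$. Because $0<b<1$,
$$
s^b=c_b\int_0^\infty(1-e^{-ts})t^{-1-b}\,dt,\qquad c_b=\frac b{\Gamma(1-b)}>0.
$$
Also $\theta^{-1}$ is the $b$th moment of the Gamma$(a,1)$ distribution. Averaging the last display over that distribution and subtracting gives
$$
\theta^{-1}-s^b=c_b\int_0^\infty\{e^{-ts}-(1+t)^{-a}\}t^{-1-b}\,dt.
$$
The expression in braces is at most $\min\{1,(s+a)t\}$ in absolute value, so Fubini's theorem applies in (\ref{solution}). For each $t>0$,
\begin{align*}
x^{-a}e^x\int_0^xs^{a-1}e^{-s}\{e^{-ts}-(1+t)^{-a}\}\,ds
&=(1+t)^{-a}x^{-a}e^x\int_x^{(1+t)x}s^{a-1}e^{-s}\,ds\\
&=(1+t)^{-a}\int_0^t(1+y)^{a-1}e^{-xy}\,dy.
\end{align*}
Consequently,
$$
r(x)=b\theta c_b\int_0^\infty t^{-1-b}(1+t)^{-a}\int_0^t(1+y)^{a-1}e^{-xy}\,dy\,dt.
$$
This is the Laplace transform of a positive function. Hence $r>0$, $r'<0$ and $r\le b/a$. Finally, (\ref{stein}) shows that $xr'(x)/(1+x)$ is bounded. $\quad\Box$

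\bigskip
\noindent PROOF OF THEOREM \ref{upper}. Standardize $G=g(V)$ to have mean zero and variance one. Since $\xi$ is independent of $X$, $E(G|X)=E(G|W)$. Let $\rho$ be the standard deviation of this conditional mean, so that $\rnp(G)=\rho^2$. We may assume that $\rho>0$. Apply Lemma \ref{decomp} to $\varphi(W)=E(G|W)/\rho$. For nonnegative nonincreasing $r$, it gives
\begin{equation}\label{chain}
\rho^2=\{E(GQ)\}^2\le E(Q^2)\le E\big[\{A(\xi)+\sqrt KB(\xi)\}^2\big].
\end{equation}

(a) If $K\le1$, take $r\equiv1/(1+kK)$. The right side of (\ref{chain}) is
$$
\frac{E[\{kK+\sqrt K(\xi-k)\}^2]}{(1+kK)^2}=\frac{kK}{1+kK}.
$$
If $K>1$, take $r$ from Lemma \ref{weight} with $b=K^{-1/2}$. The right side is then
$$
\theta^2E(\xi^{2b})=\frac{\Gamma(k+b)^2}{\Gamma(k)\Gamma(k+2b)}.
$$

(b) Suppose that equality holds throughout (\ref{chain}). Then $G$ is a nonzero multiple of $Q$. Since $\kappa>0$, the law of $(W,V)$ has the same null sets as the product of the law of $W$ and Lebesgue measure.

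First let $K>1$. Then $E\{A(\xi)B(\xi)\}>0$, and (\ref{expand}) forces $E\{\varphi(W)j(W)\}=\sqrt K$. Hence $j(W)=\sqrt K\varphi(W)$ and $Q=\theta\xi^b\varphi(W)$. It follows that $g(V)e^{-bV}$ is a nonzero multiple of $\varphi(W)e^{-bW}$. By Fubini's theorem both are almost surely constant. Thus $\varphi(W)$ is a multiple of $e^{bW}$, which is impossible for a variable with mean zero and variance one.

Now let $K\le1$. Then $g(V)$ is a multiple of $kK\varphi(W)+(e^{V-W}-k)j(W)$. Fixing one value of $W$ outside a null set shows that $g(v)$ is affine in $e^v$ for almost every $v$. So $G$ is a nonconstant affine function of $H_0(Y)=\xi e^W$, and $E(e^{2W})<\infty$. For any such $G$,
\begin{equation}\label{linear}
\rnp(G)=\frac{kq}{1+kq},\qquad q=\frac{\var(e^W)}{E(e^{2W})}<1.
\end{equation}
Equality therefore requires $K=q<1$. In that case $f(w)=e^w$ gives equality in the Poincar\'e inequality for $W$. Apply that inequality to $f+tu$, where $u$ is smooth with compact support, and differentiate at $t=0$. With $\mu=E(e^W)$, we obtain
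$$
E\{(e^W-\mu)u(W)\}=K\,E\{e^Wu'(W)\}.
$$
Thus the law $p$ of $W$ solves $K(e^wp)'=-(e^w-\mu)p$ in the sense of distributions. An integrating factor shows that $p$ has a density proportional to $\exp\{-(1+1/K)w-\mu e^{-w}/K\}$. Hence $e^\eta=e^{-W}$ is gamma with shape $1+1/K$.

Conversely, if $e^\eta$ is gamma with shape $a=1+1/K>2$, then $q=1-(a-2)/(a-1)=K$, and (\ref{linear}) gives equality. $\quad\Box$

\bigskip
\noindent PROOF OF THEOREM \ref{sharp}. Lemma \ref{constants} gives $C_P(\eta)\le K$ in each case. Once the stated values and limits are established, Theorem \ref{upper} and the strict monotonicity of $\Psi_k$ rule out $C_P(\eta)<K$.

(a) This is the equality case of Theorem \ref{upper}.

(b) Put $b=K^{-1/2}$ and $\gamma=1/\nu<b$. Then $W$ is exponential with rate $2b$, and $Y=\xi^\gamma e^{\gamma W}$. Let
$$
q_\gamma=\frac{(Ee^{\gamma W})^2}{Ee^{2\gamma W}}=\frac{4b(b-\gamma)}{(2b-\gamma)^2}.
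$$
As $\gamma\uparrow b$, we have $q_\gamma\to0$ and $\var(Y)\to\infty$. Therefore
$$
\rnp=\frac{1-q_\gamma}{E\xi^{2\gamma}/(E\xi^\gamma)^2-q_\gamma}\longrightarrow\frac{(E\xi^b)^2}{E\xi^{2b}}=\Psi_k(K).
$$

(c) Since $\gamma<1$, we have $|H_0^{-1}(u)-u^\gamma|\le\tau+\max\{1,H_0(\tau)\}$ for all $u>0$. The event time thus differs from the one in (b) by a variable that is bounded uniformly in $\gamma$. The standard deviations of $Y$ and $E(Y|X)$ change by bounded amounts. Both tend to infinity in (b), so their ratio has the same limit. $\quad\Box$

\bigskip
\noindent PROOF OF LEMMA \ref{compare}. (a) Only the admissibility of the third function needs checking. Its derivative is $\psi'(x)=36\sinh x/(5+4\cosh x)^2$. Using $x\le\sinh x$ and $5+4\cosh x\le5(1+\cosh x)$, we find
$$
\frac d{dx}\log\frac{\psi'(x)}x=\coth x-\frac1x-\frac{8\sinh x}{5+4\cosh x}\le\tanh\frac x2-\frac85\tanh\frac x2<0.
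$$

(b) The variable $\eta-\eta'$ has an even log-concave density. Hence $P(D>x)$ is log-concave on $[0,\infty)$, and $\log P(D>x)+x/\sigma$ is concave and vanishes at zero. Consequently there is $x_0\in[0,\infty]$ such that
$$
\Delta(x)=P(D>x)-e^{-x/\sigma}
$$
is nonnegative for $x<x_0$ and nonpositive for $x>x_0$. Moreover,
$$
\int_0^\infty x\Delta(x)\,dx=\tfrac12E(D^2)-\sigma^2=0.
$$
If $x_0$ is 0 or $\infty$, then $\Delta=0$ and the claim holds with equality. Otherwise,
$$
E\{\psi(D)\}-\Phi_\psi(\sigma)=\int_0^\infty\left\{\frac{\psi'(x)}x-\frac{\psi'(x_0)}{x_0}\right\}x\Delta(x)\,dx\ge0,
$$
because the integrand is nonnegative. $\quad\Box$

\bigskip
\noindent PROOF OF THEOREM \ref{range}. Lemma \ref{compare}(b) gives $\sigma\le s$, so $C_P(\eta)\le4s^2$ by Lemma \ref{constants}(a). Theorem \ref{upper} yields $\rnp\le\Psi_1(4s^2)$, with strict inequality if $s\ge1/2$. Also $\rnp>0$, because $H_0^{-1}$ is strictly increasing and hence $E(Y|\eta)$ is strictly decreasing in $\eta$. For the remaining claims, let $W$ be exponential with mean $s$. This score is log-concave and satisfies $E\{\psi(D)\}=\Phi_\psi(s)$.

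(a) Fix $\rho_0^2\in(0,\Psi_1(4s^2))$. By Theorem \ref{sharp}(b), some power $g_1(u)=u^\gamma$ gives $g_1(e^V)$ a finite variance and an explained proportion above $\rho_0^2$. Next let $g_0(u)=1-e^{-u/t}$ with $0<t\le1$, and put $Z=e^\eta\le1$. Then
$$
E\{1-g_0(e^V)\,|\,Z\}=\frac{tZ}{1+tZ}\le t,\qquad
E[\{1-g_0(e^V)\}^2]=E\left(\frac{tZ}{2+tZ}\right)\ge\frac{tE(Z)}3.
$$
For small $t$, the explained proportion of $g_0(e^V)$ is therefore at most $t^2/\{tE(Z)/3-t^2\}$, which is below $\rho_0^2$.

Put $g_\alpha=(1-\alpha)g_0+\alpha g_1$. The explained proportion of $g_\alpha(e^V)$ is continuous in $\alpha\in[0,1]$, so it equals $\rho_0^2$ for some $\alpha\in(0,1)$. This $g_\alpha$ is a continuous increasing bijection of $[0,\infty)$, and $H_0=g_\alpha^{-1}$ is the required baseline.

(b) Take $H_0(t)=t$. Since $Ee^W=1/(1-s)$ and $Ee^{2W}=1/(1-2s)$, formula (\ref{linear}) holds with $q=s^2/(1-s)^2$. This gives the lower bound. $\quad\Box$

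\bigskip
\noindent PROOF OF THEOREM \ref{quarter}. Lemma \ref{constants}(b) and Theorem \ref{upper} give $\rnp<\Psi_1(4)=\Gamma(3/2)^2=\pi/4$. Positivity follows as in the preceding proof. If $-\eta$ is exponential with mean one, then $e^\eta$ is uniform on $(0,1)$ and so has a log-concave density. By Theorem \ref{range}(a) with $s=1$, this score yields every value in $(0,\pi/4)$. $\quad\Box$

\end{document}
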